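\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{natbib}
\usepackage[colorlinks,citecolor=black,linkcolor=black]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\mc}{\mathcal}
\DeclareMathOperator{\supp}{supp}

\title{A Short Proof of Proximal Identification\\ for Modified Treatment Policies}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Negative controls can identify causal effects when a confounder is unmeasured. Olivas-Martinez, Gilbert and Rotnitzky showed that they identify the mean outcome under a modified treatment policy, provided that a latent bridge function of one type and an observed bridge function of the other type exist. We give a simpler proof of their theorem, including its version for restricted populations. The error of the doubly robust formula, measured against the causal target, is the mean of a product of two latent residuals. When these errors are arranged in a table, latent bridge functions give rows or columns of zeros, and observed bridge functions give constant rows or columns. The theorem follows because every row meets every column. One argument covers both existence hypotheses and all three identifying formulas, and it needs no preliminary proof that latent bridge functions solve the observed equations.
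\end{abstract}

\section{Introduction}

In a vaccine trial, one may ask how the risk of disease would change if each participant's antibody response were somewhat stronger than it actually was. An intervention that alters the exposure a person would naturally have is called a modified treatment policy (MTP) \citep{diaz2012,haneuse2013}. Because antibody responses are not randomized, the answer can be distorted by unmeasured confounding. Proximal causal inference addresses this problem with two proxies for the confounder \citep{miao2018,cui2024}. The proxies enter through bridge functions, which solve conditional moment equations. A bridge function is called latent if its equation conditions on the confounder, and observed if it conditions on the other proxy.

\citet{kallus2022} found that a latent bridge function of one type, paired with an observed bridge function of the other type, can replace the usual completeness conditions. \citet*{ogr2025}, hereafter OGR, carried this strategy over to MTPs. Their main result is their Theorem~2, extended to restricted populations in their Theorem~A.1. Its proof first establishes, by two calculations with conditional densities, that latent bridge functions of each type are observed bridge functions. It then uses three lemmas and treats the two possible pairings separately, with a different counterfactual calculation for each. \citet{bai2026} recently extended the result to stochastic policies and mediation. Their development also passes through a latent-to-observed lemma and a bias identity relative to a pair of observed bridge functions (their Lemmas~2.1 and~2.2).

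That bias identity, which is Lemma~E.2 in OGR, explains the length of this route. It cannot be applied until observed bridge functions of both types are available, and it does not involve the causal target, which must be connected to it afterwards. In this paper, we measure the bias against the causal target from the start. The resulting identity is symmetric in the two types of bridge function. It removes the latent-to-observed calculations, the bias identity for observed pairs, and the division into cases. What remains is one change of variable, one counterfactual calculation, and one use of conditional independence to factor an expectation.

Section~\ref{sec:mot} explains the idea in the vaccine setting. Section~\ref{sec:id} states the assumptions and the identification results. Section~\ref{sec:est} derives OGR's asymptotic theorem from them, and Section~\ref{sec:disc} comments on the scope of the argument. Complete proofs are in Appendix~\ref{app:proofs}.

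\section{Motivating Example}\label{sec:mot}

In OGR's analysis of the ENSEMBLE trial, the exposure $A$ is a neutralizing antibody titer, the outcome $Y$ indicates COVID-19, and $L$ collects baseline covariates. The unmeasured confounder $U$ is immune capacity. Its proxies are a binding antibody concentration $Z$ and a measure $W$ of respiratory symptoms unrelated to COVID-19.

An analyst who could see $X=(A,L,U)$ would use the ordinary doubly robust formula, with one function of $X$ as the outcome regression and another as the weight. The error of that formula is the mean of the product of the errors in the two functions. The proximal analyst must instead use functions $h(A,L,W)$ and $g(A,L,Z)$. Given $X$, however, $g$ is independent of $h$ and of $Y$. The proximal analyst therefore makes the same error as the first analyst would make with $\E(h\mid X)$ and $\E(g\mid X)$. Theorem~\ref{thm:bias} below makes this precise.

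\section{Target of Inference and Identification}\label{sec:id}

We observe $O=(L,Z,W,A,Y)$, where $A$ is a continuous exposure, and continue to write $X=(A,L,U)$. Fix a policy $q$ and a set $\mc S\subseteq\supp(A,L)$ whose image
\[
\mc S^q:=\{(q(a,l),l):(a,l)\in\mc S\}
\]
also lies in $\supp(A,L)$. Put $\mc S(l)=\{a:(a,l)\in\mc S\}$, $\mc D=\mc S\cup\mc S^q$, $S=I\{(A,L)\in\mc S\}$ and $A^q=q(A,L)$, and suppose that $p_0:=\E(S)>0$. The target is
\[
\psi_0=\E\{Y(A^q)\mid S=1\},
\]
where $Y(a)$ is the counterfactual outcome at exposure $a$. OGR's main text treats $\mc S=\supp(A,L)$, in which case $S=p_0=1$ and $\mc D$ is the whole support.

\subsection{Proximal Identifying Assumptions}

The assumptions are those of OGR, in the same order.

\begin{assumption}[Consistency]\label{a:cons}
$Y=Y(A)$.
\end{assumption}

\begin{assumption}[Exchangeability along the policy]\label{a:exch}
If $(a,l,u)\in\supp(X)$, $(a,l)\in\mc S$ and $a'=q(a,l)$, then $Y(a')$ has the same law given $X=(a,l,u)$ as given $X=(a',l,u)$.
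\end{assumption}

\begin{assumption}[Common support]\label{a:supp}
The support of $A$ given $(L,U)=(l,u)$ equals its support given $L=l$, for every $(l,u)\in\supp(L,U)$.
\end{assumption}

\begin{assumption}[Negative controls]\label{a:nc}
(i) $Z\perp Y\mid X$; (ii) $(A,Z)\perp W\mid L,U$.
\end{assumption}

\begin{assumption}[Regular policy]\label{a:q}
Each map $q(\cdot,l)$ is strictly monotone and almost everywhere differentiable on $\mc S(l)$.
\end{assumption}

As in OGR's proof, Assumption~\ref{a:supp} is understood as a positivity condition: the conditional density $p(a\mid l,u)$ of $A$ is positive on the common support. Likewise, Assumption~\ref{a:q} is understood to permit the change of variable
\begin{equation}\label{eq:sub}
\int_{q(\mc S(l),l)}F(a)\,|\partial_a q^{-1}(a,l)|\,da=\int_{\mc S(l)}F\{q(a,l)\}\,da
\end{equation}
for almost every $l$ and all measurable $F\ge0$. This holds when $q^{-1}(\cdot,l)$ is piecewise absolutely continuous, as it is for shifts and tapered shifts. Nothing is lost by requiring~\eqref{eq:sub}: Appendix~\ref{app:details} shows that the conclusion of the identification theorem implies it.

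For $V$ equal to $W$, $U$ or $(U,W)$, define
\[
\alpha_V(a,l,v)=|\partial_a q^{-1}(a,l)|\,\frac{p\{q^{-1}(a,l)\mid l,v\}}{p(a\mid l,v)}\quad\text{if }(a,l)\in\mc S^q,
\]
and $\alpha_V=0$ otherwise, where $p(\cdot\mid l,v)$ is the density of $A$ given $(L,V)=(l,v)$. The weights $\alpha_W$ and $\alpha_U$ are OGR's $\alpha_0$ and $\widetilde\alpha_0$, with the absolute value that a decreasing policy requires.

Let $\mc H$ be the space of square-integrable functions $h(A,L,W)$. Let $\mc G$ be the space of square-integrable functions $g(A,L,Z)$ that vanish when $(A,L)\notin\mc D$. We omit the arguments of a function evaluated at the factual variables. We call $h\in\mc H$ an \emph{outcome bridge function}, and $g\in\mc G$ a \emph{treatment bridge function}, of the latent or observed kind if the corresponding equation holds almost surely:
\[
\begin{array}{l@{\qquad}l@{\qquad}l}
 & \text{latent} & \text{observed}\\[3pt]
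\text{outcome} & \E(Y-h\mid X)=0\ \text{ on }\mc D & \E(Y-h\mid A,L,Z)=0\ \text{ on }\mc D\\[3pt]
\text{treatment} & \E(g\mid X)=\alpha_U & \E(g\mid A,L,W)=\alpha_W.
\end{array}
\]
OGR also ask that a treatment bridge function vanish on $\mc S\setminus\mc S^q$. We do not need this restriction.

\begin{assumption}[First pairing]\label{a:first}
There exist a latent outcome bridge function and an observed treatment bridge function.
\end{assumption}

\begin{assumption}[Second pairing]\label{a:second}
There exist a latent treatment bridge function and an observed outcome bridge function.
\end{assumption}

\subsection{Proximal Identification Results}

So that the expectations below exist, we take $Y$, $S\,Y(A^q)$ and $Yg$, for $g\in\mc G$, to be integrable. This is automatic for bounded outcomes. Define the doubly robust score and its error by
\[
\phi(O;h,g)=S\,h(A^q,L,W)+g\,(Y-h),\qquad
\Delta(h,g)=p_0\psi_0-\E\{\phi(O;h,g)\}.
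\]

\begin{theorem}\label{thm:bias}
Let Assumptions~\ref{a:cons}--\ref{a:q} hold, and suppose that a treatment bridge function of either kind exists. Then, for every $h\in\mc H$ and $g\in\mc G$,
\begin{equation}\label{eq:bias}
\Delta(h,g)=\E\big\{\E(Y-h\mid X)\;\E(\alpha_U-g\mid X)\big\}.
\end{equation}
\end{theorem}

Think of $\Delta$ as a table with rows indexed by $h$ and columns by $g$. By~\eqref{eq:bias}, a latent bridge function gives a row or column of zeros. The observed equations say exactly that a row or column is constant. Under either pairing, every constant row and column is then forced to be zero, which is OGR's theorem.

\begin{theorem}[OGR, Theorems 2 and A.1]\label{thm:id}
Let Assumptions~\ref{a:cons}--\ref{a:q} hold, together with at least one of Assumptions~\ref{a:first} and~\ref{a:second}. Then observed bridge functions of both types exist, and the law of $O$ determines $\psi_0$. Specifically,
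\[
p_0\psi_0=\E\{S\,h_0(A^q,L,W)\}=\E(Yg_0)=\E\{\phi(O;h^\dagger,g^\dagger)\}
\]
for every observed outcome bridge function $h_0$, every observed treatment bridge function $g_0$, and every pair $(h^\dagger,g^\dagger)\in\mc H\times\mc G$ of which at least one member is an observed bridge function.
\end{theorem}

Both steps have antecedents. Identity~\eqref{eq:bias} is the familiar product form of the bias of a doubly robust score \citep[see][]{rotnitzky2021}, applied to the problem in which $U$ is observed. With constant proxies, and evaluated at the observed bridge functions, it is the omitted variable bias formula of \citet{chernozhukov2022}. The principle that a solvable adjoint equation makes a linear functional take the same value at all solutions of a moment equation appears in \citet{severini2012}, \citet{bennett2023} and \citet{zhang2023}, and underlies the pairing of \citet{kallus2022}. Treating a doubly robust expression as a function of two free arguments is also common in off-policy evaluation \citep{jiang2020}. Our contribution is to observe that~\eqref{eq:bias} supplies everything the theorem needs about the latent variable.

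\section{Estimation}\label{sec:est}

For completeness, we also derive OGR's asymptotic result. Its proof is the standard cross-fitting argument \citep{chernozhukov2018}, for which we claim no novelty. Split $n$ independent copies of $O\sim P$ into a fixed number $K$ of folds $\mc I_k$, of sizes $n_k$. Let $\hat h_k\in\mc H$ and $\hat g_k\in\mc G$ be computed without fold $k$, write $\E_n$ for the sample mean, and set
\[
\hat\psi=\frac{1}{n\,\E_n(S)}\sum_{k=1}^K\sum_{i\in\mc I_k}\phi(O_i;\hat h_k,\hat g_k).
\]

\begin{theorem}[OGR, Theorems 3 and A.2]\label{thm:clt}
In the setting of Theorem~\ref{thm:id}, fix observed bridge functions $h_0$ and $g_0$, and put $\phi_0=\phi(\cdot;h_0,g_0)$. Suppose that $|Y|\le B$ and $\alpha_W\le B$ for a constant $B$. Suppose also that, for each $k$, $\|\hat h_k-h_0\|_2+\|\hat g_k-g_0\|_2=o_p(1)$, and that at least one of $\|h_0\|_\infty+\|\hat g_k\|_\infty$ and $\|\hat h_k\|_\infty+\|g_0\|_\infty$ is at most $B$. Then
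\[
\hat\psi-\psi_0=p_0^{-1}\,\E_n(\phi_0-\psi_0S)+R_n+o_p(n^{-1/2}),
\]
where $R_n=p_0^{-1}\sum_k(n_k/n)\int(\hat h_k-h_0)(g_0-\hat g_k)\,dP$. If $R_n=o_p(n^{-1/2})$, then $\sqrt n(\hat\psi-\psi_0)$ converges in distribution to a centered normal variable with variance $p_0^{-2}\,\E\{(\phi_0-\psi_0S)^2\}$.
\end{theorem}

\section{Discussion}\label{sec:disc}

The proof separates the roles of the two kinds of bridge function. Observed bridge functions of both types make the three formulas agree, since a constant row and a constant column share an entry. A latent bridge function makes that entry zero. If no latent bridge function exists, \eqref{eq:bias} still gives the common error exactly. The fact that latent bridge functions solve the observed equations almost surely, which earlier proofs establish first, is here a by-product: a row or column of zeros is constant.

Monotonicity of the policy is used only to verify the reweighting identity~\eqref{eq:weight} below. If $\alpha_V$ is instead defined as a Radon--Nikodym derivative, assumed to exist, that identity holds by definition and the rest of the proof is unchanged. The argument therefore also applies to noninvertible policies, for which identification was obtained by \citet{bai2026}.

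\appendix
\section*{Appendices}
\numberwithin{equation}{section}

\section{Proofs of Main Results}\label{app:proofs}

\begin{proof}[Proof of Theorem~\ref{thm:bias}]
By Assumption~\ref{a:nc}(ii), $p(a\mid l,u,w)=p(a\mid l,u)$, so $\alpha_{(U,W)}=\alpha_U$. These densities are positive on $\mc S^q$ by Assumption~\ref{a:supp}, and so is their average $p(a\mid l,w)$. Thus, for each of the three choices of $V$ and any measurable $f\ge0$, we may cancel the denominator of $\alpha_V$ and apply~\eqref{eq:sub} to get
\[
\int\alpha_V(a,l,v)f(a,l,v)\,p(a\mid l,v)\,da=\int_{\mc S(l)}f\{q(a,l),l,v\}\,p(a\mid l,v)\,da .
\]
Averaging over $(L,V)$ gives
\begin{equation}\label{eq:weight}
\E\{\alpha_V f(A,L,V)\}=\E\{S f(A^q,L,V)\}.
\end{equation}
This extends to signed $f$ whenever either side is finite for $|f|$. In particular, $\E(\alpha_V)=p_0$. Taking $V=W$ and $V=(U,W)$ yields
\begin{equation}\label{eq:h}
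\E\{S\,h(A^q,L,W)\}=\E(\alpha_Wh)=\E(\alpha_Uh),\qquad h\in\mc H.
\end{equation}
The common value is finite for $|h|$, because one of $\alpha_W$ and $\alpha_U$ is a conditional expectation of a treatment bridge function and hence is square integrable.

Let $\mu(X)=\E(Y\mid X)$. For $(a,l)\in\mc S$ and $a'=q(a,l)$, Assumptions~\ref{a:cons}--\ref{a:supp} give
\[
\E\{Y(a')\mid X=(a,l,u)\}=\E\{Y(a')\mid X=(a',l,u)\}=\mu(a',l,u).
\]
Hence, by~\eqref{eq:weight} with $V=U$,
\begin{equation}\label{eq:y}
p_0\psi_0=\E\{S\mu(A^q,L,U)\}=\E\{\alpha_U\mu(X)\}=\E(\alpha_UY).
\end{equation}
The same calculation with $|Y|$ gives $\E|\alpha_UY|=\E|S\,Y(A^q)|<\infty$, which justifies these steps.

Substituting~\eqref{eq:h} and~\eqref{eq:y} into the definition of $\Delta$, we obtain
\[
\Delta(h,g)=\E\{(\alpha_U-g)Y\}-\E\{(\alpha_U-g)h\}.
\]
Given $X$, the factor $\alpha_U-g$ depends only on $Z$. It is therefore conditionally independent of $Y$ by Assumption~\ref{a:nc}(i), and of $h$ because Assumption~\ref{a:nc}(ii) implies $Z\perp W\mid X$. Conditioning each term on $X$ gives~\eqref{eq:bias}.
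\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:id}]
Call $\Delta(h,\cdot)$ the row of $h$ and $\Delta(\cdot,g)$ the column of $g$, and call either one a line. By~\eqref{eq:bias}, the line of a latent bridge function is zero; for an outcome bridge function, note that $\alpha_U-g$ vanishes off $\mc D$. By the definition of $\Delta$ and~\eqref{eq:h},
\[
\Delta(h,0)-\Delta(h,g)=\E\{g\,(Y-h)\},\qquad
\Delta(0,g)-\Delta(h,g)=\E\{h\,(\alpha_W-g)\}.
\]
So, by the defining property of conditional expectation, a line is constant if and only if it belongs to an observed bridge function.

A constant line that crosses a zero line is itself zero. Either of Assumptions~\ref{a:first} and~\ref{a:second} supplies a zero line and a constant line crossing it, and hence both a zero row and a zero column. Every constant line crosses one of these two, so every constant line is zero. In particular,
\[
\Delta(h_0,0)=\Delta(0,g_0)=\Delta(h^\dagger,g^\dagger)=0,
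\]
and these are the three formulas. The zero row and the zero column are constant, so observed bridge functions of both types exist. Their defining equations and the three formulas involve only the law of $O$, which therefore determines $\psi_0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:clt}]
The row of $h_0$ and the column of $g_0$ are zero, so
\[
\Delta(h,g)=\Delta(h,g)-\Delta(h_0,g)-\Delta(h,g_0)+\Delta(h_0,g_0)=\E\{(h-h_0)(g-g_0)\}.
\]
Thus $d_k:=\phi(\cdot;\hat h_k,\hat g_k)-\phi_0$ satisfies $\sum_k(n_k/n)\int d_k\,dP=p_0R_n$.

By~\eqref{eq:weight} with $V=W$ and $f=h^2$, we have $\|S\,h(A^q,L,W)\|_2\le\sqrt B\,\|h\|_2$. Since $Y$ and one of $h_0$ and $g_0$ are bounded, $\phi_0$ is square integrable. Moreover,
\[
hg-h_0g_0=g(h-h_0)+h_0(g-g_0)=g_0(h-h_0)+h(g-g_0).
\]
Using whichever expansion has bounded coefficients gives
\[
\|d_k\|_2\le(\sqrt B+B)\|\hat h_k-h_0\|_2+2B\|\hat g_k-g_0\|_2=o_p(1).
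\]
Given the data outside fold $k$, the sum $n^{-1/2}\sum_{i\in\mc I_k}\{d_k(O_i)-\int d_k\,dP\}$ has mean zero and variance at most $\|d_k\|_2^2$. By Chebyshev's inequality, its absolute value exceeds $\epsilon>0$ with probability at most $\E\min(1,\|d_k\|_2^2/\epsilon^2)$, which tends to zero. Summing over the folds,
\[
\E_n(S)\,(\hat\psi-\psi_0)=\E_n(\phi_0-\psi_0S)+p_0R_n+o_p(n^{-1/2}).
\]
The right side is $o_p(1)$, because $\E(\phi_0-\psi_0S)=0$ and $R_n=o_p(1)$ by the Cauchy--Schwarz inequality. Multiplying by $1/\E_n(S)=p_0^{-1}+O_p(n^{-1/2})$ proves the expansion. The central limit theorem gives the last assertion.
\end{proof}

\section{Additional Details on the Assumptions}\label{app:details}

This appendix is not used in the proofs. It explains why the conventions made explicit in Section~\ref{sec:id} belong to the original statement.

\emph{Positivity.} The density ratios need nonzero denominators. In addition, if the policy moved positive probability into a null set of the law of $X$, Assumption~\ref{a:exch} would refer there to conditional laws that can be chosen arbitrarily.

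\emph{Change of variable.} Let $A$ be uniform on $[0,1]$, let $L$, $U$, $Z$ and $W$ be constant, and let $Y(a)\equiv1$. Then $\psi_0=1$, and $h_0=1$ and $g_0=\alpha_W$ are bridge functions of both kinds. For $q(a)=1-a$, omitting the absolute value from $\alpha_W$ would give $\E(Yg_0)=-1$. If instead $q$ is an increasing homeomorphism of $[0,1]$ whose inverse has derivative zero almost everywhere, then $q$ satisfies the bare wording of Assumption~\ref{a:q}, but $\E(Yg_0)=0$.

More generally, \eqref{eq:sub} holds whenever the doubly robust formula holds at an observed treatment bridge function $g_0$. Indeed, subtracting that formula at $(0,g_0)$ from the formula at $(h,g_0)$ gives $\E\{S\,h(A^q,L,W)\}=\E(g_0h)=\E(\alpha_Wh)$. Take $h$ to be a bounded function of $(a,l)$ and integrate out $W$. This identifies two finite measures in $(a,l)$. Disintegrating them, we find that for almost every $l$ and all measurable $f\ge0$,
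\[
\int_{\mc S(l)}f\{q(a,l)\}\,p(a\mid l)\,da=\int_{q(\mc S(l),l)}f(a)\,|\partial_aq^{-1}(a,l)|\,p\{q^{-1}(a,l)\mid l\}\,da .
\]
The choice $f(a)=F(a)/p\{q^{-1}(a,l)\mid l\}$ gives~\eqref{eq:sub}. If the weights are defined with the signed derivative, the same argument forces that derivative to be nonnegative almost everywhere, so the two definitions agree whenever the conclusion holds.

\emph{Restricted populations.} OGR's Appendix~A leaves $g_0$ unspecified off $\mc D$. Its values there affect $\E(Yg_0)$ unless $\mc D$ has probability one, as the case $Y\equiv1$ shows. We set them to zero, as OGR's estimator does. We treat $g^\dagger$ in the same way because the outcome equations are imposed only on $\mc D$. When $\mc S$ is the whole support, this is no restriction.

\end{document}
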